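# Exogenous Block MDPs without Resets: A Recursive Goal-Conditioning Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *exogenous block Markov decision process* (Ex-BMDP) models reinforcement learning from observations that mix a small controllable state with a large, temporally correlated distractor. Known sample-efficient methods need nearly deterministic dynamics, additional representation assumptions, or a simulator that can be reset. For the general model with ordinary episodic access, the best known bound has been exponential in the horizon. This work shows that exponential dependence is unnecessary. We first introduce a weighted exploration procedure whose endpoint law is nearly independent of the distractor, even when the learned decoder is not. We then show that such a procedure can be learned from procedures of half its length, with only a polynomial loss in accuracy. With $S$ endogenous states, $A$ actions, horizon $H$ and decoder class $\Phi$, the resulting algorithm finds an $\epsilon$-optimal policy in $(SAH)^{O(\log H)}\epsilon^{-4}\log(2|\Phi|)$ episodes. The dynamics may be arbitrarily stochastic, and decoder realizability is the only representation assumption.

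## 1. Introduction

Much of what an agent observes is unrelated to its task. A camera on a robot records the robot's position, but also passers-by, shadows and weather. These distractors have their own dynamics, so they cannot be treated as independent observation noise. The Ex-BMDP (Efroni et al., 2022a) formalizes this situation. Each observation is generated by a small *endogenous* state, which responds to actions, and an arbitrarily large *exogenous* state, which does not. The learner receives a class of decoders, one of which recovers the endogenous state.

Without distractors, the model is a Block MDP, and polynomially many episodes suffice (Jiang et al., 2017; Mhammedi et al., 2023). With distractors, polynomial bounds are known when the endogenous dynamics are nearly deterministic (Efroni et al., 2022a). They are also known when the learner can reset the environment to previously seen observations (Mhammedi et al., 2024).

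The case of stochastic dynamics without resets has remained open. To our knowledge, the only general guarantee there that is independent of the distractor comes from importance sampling over whole trajectories (Kearns et al., 1999), at a cost proportional to $A^H$. It was therefore unknown whether resets save exponentially many samples.

**Contributions.** We show that they do not. There are two main ingredients.

First, we introduce *links*. A link picks a goal label, follows a policy for that label, and keeps the episode only if the final observation decodes to it. A near-optimal link moves the endogenous state while leaving the law of the distractor almost unchanged. We give a criterion for learning links whose error is linear in the bias of its data (Theorem 3.5).

Second, we generate those data from links of half the length. The error is then amplified $O(\log H)$ times, rather than $H$ times. This gives quasi-polynomial sample complexity for reward-free exploration (Theorem 4.2) and for reward maximization (Theorem 4.3) in every Ex-BMDP. We do not obtain a polynomial bound, and the algorithm is not computationally efficient.

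**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\mathbb 1\{\cdot\}$ for indicators. A *kernel* is a nonnegative $S\times S$ matrix, and inequalities between kernels are entrywise. We assume $S,A,H\ge2$ and set $0/0=0$. Constants in $O(\cdot)$ are absolute.

## 2. Background

**Problem Setting.** An episode has endogenous states $s_1,\dots,s_{H+1}\in[S]$ and actions $a_1,\dots,a_H\in[A]$, with
$$s_{h+1}\sim T_h(\cdot\mid s_h,a_h).$$
An exogenous Markov chain $\xi_1,\dots,\xi_{H+1}$ evolves independently of these transitions and is unaffected by the actions. The learner sees observations $x_h\sim O_h(\cdot\mid s_h,\xi_h)$ in a standard Borel space. It also sees rewards $r_h\in[0,1]$, whose law depends only on $(h,s_h,a_h)$. All these distributions are unknown. Every episode starts afresh at step 1.

**Assumption 2.1 (Decoder realizability).** The learner knows a finite class $\Phi$ of maps from observations to $[S]$. Some $\phi^\star\in\Phi$ satisfies $\phi^\star(x)=s$ almost surely under $O_h(\cdot\mid s,\xi)$, for all $h,s,\xi$.

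Policies may be randomized and history-dependent. Let $J(\pi)=\mathbb E^\pi\sum_h r_h$ and $J^\star=\max_\pi J(\pi)$.

Let $\omega$ collect the exogenous trajectory and independent seeds that generate the emissions. Then there are maps $X_h$ such that, almost surely,
$$x_h=X_h(s_h,\omega),\qquad \phi^\star(X_h(s,\omega))=s\quad\text{for every }s.\tag{1}$$
Conditioned on $\omega$, the endogenous state still follows $T$, and every policy is a policy of the $S$-state latent MDP. The proofs use only this representation. In particular, they also apply to non-Markov distractors.

**Early Ex-BMDP Methods.** Efroni et al. (2022a) explore with fixed action sequences, which cannot depend on the distractor. Such sequences suffice when the dynamics are nearly deterministic. Lamb et al. (2023) and Levine et al. (2025) also rely on deterministic endogenous dynamics. Efroni et al. (2022b) allow stochastic dynamics, but require a factored observation in which the endogenous state is a subset of the coordinates.

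**Recent Developments.** Xie et al. (2023) showed that Ex-BMDPs have small coverability. Their learning guarantee also requires Bellman completeness, and that of Amortila et al. (2024) requires a class containing suitable density ratios. Assumption 2.1 supplies neither. Mhammedi et al. (2024) removed these requirements by using resets.

**Challenges.** Stochastic dynamics force the learner to react to observations through an estimated decoder. Its errors correlate the endogenous state with the distractor, which biases the data used at later steps. If each step multiplies the error by even a constant greater than one, the total cost is exponential.

Moreover, the decoder need not be identifiable. Suppose that $s_1$ is a uniform bit, $s_{h+1}=s_h\oplus a_h$, and $\xi$ is an independent uniform bit that stays fixed during the episode. The decoder $s\oplus\xi$ obeys the same dynamics as $s$, yet policies built on it depend on the distractor. We therefore need a learning target that is unaffected by such relabeling.

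## 3. Learning Links from Biased Data

### 3.1 A Model of Weighted Episodes

**Definition 3.1 (Probe).** A *probe* on a window $[i,j]$ chooses $a_i,\dots,a_{j-1}$, observes $x_j$, and outputs a weight $W\ge0$. It uses only observations from the window and fresh randomness. Its kernel is
$$M(s,z;\omega)=\mathbb E\big[W\,\mathbb 1\{s_j=z\}\mid s_i=s,\ \omega\big].$$

If probes are run consecutively and their weights are multiplied, then their kernels multiply for each $\omega$. A *roll-in* $\rho$ to step $h$ is a policy for the earlier steps. We write $\mathbb E_\rho$ for expectation over the resulting pair $(s_h,\omega)$, whose components may be arbitrarily correlated.

Let $p_{i,j}(s,z)$ be the largest probability with which a latent policy moves from $s_i=s$ to $s_j=z$. For $i\le k\le j$,
$$\max_y p_{i,k}(s,y)\,p_{k,j}(y,z)\ \le\ p_{i,j}(s,z)\ \le\ \sum_y p_{i,k}(s,y)\,p_{k,j}(y,z).\tag{2}$$
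The first inequality follows by concatenating policies, and the second by conditioning on $s_k$.

We break ties between actions with small random discounts. Given a *scale* $\lambda\in(0,1]$, draw independent uniform $u_{j,a}\in[0,1]$ and set $\gamma_{j,a}=\exp(-\lambda u_{j,a}/H)$. Define $P^\gamma_{t,t}=I$ and
$$Q^\gamma_{j,t}(s,a,z)=\gamma_{j,a}\sum_{s'}T_j(s'\mid s,a)\,P^\gamma_{j+1,t}(s',z),\qquad P^\gamma_{j,t}(s,z)=\max_aQ^\gamma_{j,t}(s,a,z).\tag{3}$$
By dynamic programming, $P^\gamma_{j,t}(s,z)$ is the maximum of $\mathbb E[\mathbb 1\{s_t=z\}\prod_{i=j}^{t-1}\gamma_{i,a_i}]$ over all latent policies started at $s_j=s$. Hence
$$e^{-\lambda(t-j)/H}\,p_{j,t}\ \le\ P^\gamma_{j,t}\ \le\ p_{j,t}.\tag{4}$$

Call $\gamma$ *$\kappa$-separated* if, whenever $j<t$ and $P^\gamma_{j,t}(s,z)>0$, all actions but one satisfy $Q^\gamma_{j,t}(s,a,z)\le(1-\kappa)P^\gamma_{j,t}(s,z)$.

**Lemma 3.2.** *Let $\kappa_0=1/(40H^3S^2A^2)$. Discounts of scale $\lambda$ are $\lambda\kappa_0$-separated with probability at least $19/20$.*

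The proof is in Appendix A.

**Definition 3.3 (Link).** A *link* on $[h,t]$ with discounts $\gamma$ consists of a decoder $\phi\in\Phi$ and tables $\alpha_j:[S]^2\to[A]$, for $h\le j<t$. It is the probe that draws $m\in[S]$ uniformly, plays $a_j=\alpha_j(\phi(x_j),m)$, and outputs
$$W=S\cdot\mathbb 1\{\phi(x_t)=m\}\prod_{j=h}^{t-1}\gamma_{j,a_j}.$$

Fix $\omega$ and an end state $z$. Only the label $m=\phi(X_t(z,\omega))$ contributes to $M(s,z;\omega)$. That entry is therefore the discounted probability of reaching $z$ under a single latent policy. It follows that **every** link satisfies
$$M(\cdot,\cdot\,;\omega)\le P^\gamma_{h,t}\qquad\text{for every }\omega.\tag{5}$$
Define the *deficit* of the link under $\rho$ by
$$\Delta_\rho=\mathbb E_\rho\sum_z\big[P^\gamma_{h,t}(s_h,z)-M(s_h,z;\omega)\big].$$
By (5), the deficit is an $L^1$ distance to a kernel that does not depend on $\omega$. A small deficit does not require $\phi$ to be close to $\phi^\star$. In the parity example, label $m$ may lead to state $m\oplus\xi$, and this relabeling disappears in the sum over $m$.

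### 3.2 Learning Criterion and Its Analysis

Fix a window $[h,t]$ with $h<t$, a roll-in $\rho$, and $\kappa$-separated discounts $\gamma$. Put $B=3S^2A$. Suppose that there are *reference kernels* $K_{i,j}$, not depending on $\omega$, such that
$$K_{i,i}=I,\qquad p_{i,j}\le K_{i,j}\le B\,p_{i,j}.\tag{6}$$
The learner does not know these kernels. It has probes, with weights at most $B$, that approximate them. Section 4 constructs both.

**Experiments.** For each $h\le j<t$ and $a\in[A]$, we use the following experiments.

- $\mathcal E_{j}$: run $\rho$, a probe on $[h,j]$, and a probe on $[j,t]$.
- $\mathcal E_{j,a}$: run $\rho$ and a probe on $[h,j]$, play $a$ with weight $\gamma_{j,a}$, and run a probe on $[j+1,t]$.

The total weight $W$ is the product of the weights after step $h$ is reached, so $W\le B^2$. Different experiments may use different probes. Replacing the probes by the reference kernels gives the ideal functionals
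$$\mathcal I_j[f]=\mathbb E_\rho\sum_{s,z}K_{h,j}(s_h,s)\,K_{j,t}(s,z)\,f(\omega,s_h,s,z),$$
$$\mathcal I_{j,a}[f]=\mathbb E_\rho\sum_{s,s',z}K_{h,j}(s_h,s)\,\gamma_{j,a}T_j(s'\mid s,a)\,K_{j+1,t}(s',z)\,f(\omega,s_h,s,s',z).$$
Here $s,s',z$ stand for $s_j,s_{j+1},s_t$.

**Assumption 3.4 ($\beta$-accuracy).** In each experiment, $\mathbb E[Wf]$ is within $\beta$ of the corresponding ideal functional, for every $[0,1]$-valued function $f$ of the displayed arguments.

**Candidates.** A candidate $\theta=(\phi,q)$ consists of a decoder $\phi\in\Phi$ and tables $q_j:[S]\times[A]\times[S]\to[0,1]$, for $h\le j<t$. The tables represent the ratio $Q^\gamma_{j,t}/K_{j,t}$. We require that, for every $(j,s,z)$, the largest entry of $q_j(s,\cdot,z)$ exceeds all others by at least
$$g=\kappa/(3B).$$
Let $v_j(s,z)$ be this largest entry and $\alpha_j(s,z)$ its action, and set $v_t\equiv1$. The pair $(\phi,\alpha)$ is the candidate's link.

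**Criterion.** A *test* is a function $w(\psi(x_h),\psi(x_j),\psi(x_t))$ with $\psi\in\Phi$ and $w:[S]^3\to[0,1]$. We abbreviate it by $w$. Run each experiment $N$ times, and let $\widehat{\mathbb E}$ denote its empirical mean. Define
$$\widehat R_{j,a}(\theta;w)=\widehat{\mathbb E}_j\big[W\,w\,q_j(\phi(x_j),a,\phi(x_t))\big]-\widehat{\mathbb E}_{j,a}\big[W\,w\,v_{j+1}(\phi(x_{j+1}),\phi(x_t))\big],$$
$$\widehat L(\theta)=\widehat{\mathbb E}_h\big[W\,v_h(\phi(x_h),\phi(x_t))\big].$$
The learner solves
$$\min_\theta\ \widehat L(\theta)\quad\text{subject to}\quad|\widehat R_{j,a}(\theta;w)|\le4\beta\ \text{ for all }j,a\text{ and all tests }w.\tag{7}$$
The feasible set is compact. If it is empty, the learner returns an arbitrary link.

**Theorem 3.5.** *Suppose that Assumptions 2.1 and 3.4 hold and that*
$$N\ge\frac{B^4}{2\beta^2}\log\frac{4HA\,|\Phi|^2\,2^{S^5}}{\delta_0}.\tag{8}$$
*Then, with probability at least $1-\delta_0$, the link selected by (7) satisfies*
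$$\Delta_\rho\le 36HAB\,\beta/\kappa .$$

The proof is in Appendix B. It adapts the pessimistic estimator of Chen and Jiang (2022) to values that depend on both the current and the final observation. The linear dependence on $\beta$ is essential. A square-root loss, repeated over $\log_2H$ levels, would again give an exponential bound.

## 4. Learning without Resets: Recursion on the Horizon

**Constructing the Probes.** Draw discounts $\gamma^0$ of scale 1 once, and use them in all recursive calls. Define the reference kernels and their probes as follows.

- If $j=i$, then $K_{i,j}=I$. The probe does nothing and has weight 1.
- If $j=i+1$, then $K_{i,j}(s,z)=\sum_aT_i(z\mid s,a)$. The probe plays a uniform action and has weight $A$.
- If $j\ge i+2$, put $k=\lfloor(i+j)/2\rfloor$ and $K_{i,j}=3P^{\gamma^0}_{i,k}P^{\gamma^0}_{k,j}$. The probe runs a link on $[i,k]$ and a link on $[k,j]$, both with discounts $\gamma^0$. Its weight is three times the product of theirs.

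All weights are at most $B$. Condition (6) holds in the second case because $p_{i,i+1}(s,z)=\max_aT_i(z\mid s,a)$. In the third case, (2) and (4) give $p_{i,j}\le K_{i,j}\le3S\,p_{i,j}$.

Each experiment now contains at most four links. The *preceding roll-in* of such a link is the policy that the experiment executes before the link starts, with all weights ignored.

**Lemma 4.1.** *If every link in an experiment has deficit at most $\eta'$ under its preceding roll-in, then the experiment is $4B^2\eta'$-accurate.*

The proof is in Appendix C.

**The Recursive Algorithm.** The procedure $\textsf{Link}(\rho,h,t,\gamma,\kappa,\eta)$ aims for deficit $\eta$ under $\rho$.

1. Set $\beta=\kappa\eta/(36HAB)$ and $\eta'=\beta/(4B^2)$.
2. Assemble each experiment from left to right. Whenever it needs a link on a window $[i,j]$, let $\rho'$ be the preceding roll-in and call $\textsf{Link}(\rho',i,j,\gamma^0,\kappa_0,\eta')$.
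3. Run each experiment on $N$ fresh episodes, where $N$ is the least integer satisfying (8).
4. Return the link selected by (7).

A window of length 1 makes no recursive calls. A window of length $\ell\ge2$ calls only windows of length at most $\lceil\ell/2\rceil$. Each link is learned under exactly the roll-in with which it will be used. Separately learned links may use unrelated labels, but they approximate the same kernels.

Let $p_t^\star(z)=\max_\pi\Pr^\pi(s_t=z)$.

**Theorem 4.2 (Exploration).** *Under Assumption 2.1, fix $2\le t\le H+1$ and $\epsilon,\delta\in(0,1)$. There is an algorithm that uses*
$$(SAH)^{O(\log H)}\,\epsilon^{-4}\,\log(2|\Phi|)\,\log^2(2/\delta)\tag{9}$$
*episodes, without resets or rewards, and returns a decoder $\widehat\phi$ and policies $\pi_1,\dots,\pi_S$. With probability at least $1-\delta$,*
$$\sum_{m=1}^S\Pr{}^{\pi_m}\big(s_t=z,\ \widehat\phi(x_t)=m\big)\ \ge\ p_t^\star(z)-\epsilon\qquad\text{for every }z\in[S].$$

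The proof is in Appendix D. In particular, a uniformly chosen $\pi_m$ reaches each state $z$ with probability at least $(p^\star_t(z)-\epsilon)/S$. No reachability or gap condition is imposed on the environment, since the algorithm creates its own gaps through the discounts.

Treating reward as the probability of reaching one extra, observable state gives our main result.

**Theorem 4.3 (Reward Maximization).** *Under Assumption 2.1, for every $\epsilon,\delta\in(0,1)$, there is an algorithm that uses the number of episodes in (9), without resets, and returns a policy $\widehat\pi$ satisfying*
$$J(\widehat\pi)\ge J^\star-\epsilon$$
*with probability at least $1-\delta$.*

The proof is in Appendix E. The bound does not depend on the size of the observation space, or on the size or mixing time of the exogenous process.

## 5. Related Work

The closest results are those of Efroni et al. (2022a) and Mhammedi et al. (2024). Both are polynomial, but they require near-determinism and resets, respectively. Theorem 4.3 requires neither. It implies that the statistical advantage of resets in Ex-BMDPs is at most quasi-polynomial. Resets can also have computational benefits, which Rohatgi and Foster (2025) study for Block MDPs.

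Several of our tools have precedents. Chen and Jiang (2022) combined pessimism, weighted average Bellman errors and action gaps in offline reinforcement learning, assuming that suitable data and density ratios are given. Appendix B uses their mechanism, while the links supply data for which the required ratios are approximately realizable. Exploration policies indexed by the decoded label of a future observation appear in Mhammedi et al. (2023). Rewarding a policy when its index can be recovered from its endpoint is used by Gregor et al. (2016). Eysenbach et al. (2021) represent goal-conditioned values by density ratios. Recursion through a midpoint goes back to Savitch (1970) and was used for goal-conditioned control by Jurgenson et al. (2020). Lemma 3.2 is an isolation argument in the spirit of Mulmuley et al. (1987).

## 6. Conclusion

We showed that every Ex-BMDP with a realizable decoder class can be learned from quasi-polynomially many ordinary episodes. The proof does not identify the decoder. It learns weighted procedures whose kernels are dominated, for every exogenous trajectory, by one fixed kernel. These procedures can be composed, and halving the horizon limits the growth of their errors.

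**Limitations.** First, the bound is not polynomial. Each of the $O(\log H)$ levels loses a polynomial factor, and we do not know whether this is necessary. Second, the result is statistical, since (7) searches over $\Phi$. Computational efficiency needs further assumptions even without distractors (Golowich et al., 2024). Finally, we have not optimized the exponent of $\epsilon$.

## A. Proof of Lemma 3.2

Let $\kappa=\lambda\kappa_0$. Fix $j<t$ and $s,z$, and condition on the discounts at steps after $j$. Then $Q^\gamma_{j,t}(s,a,z)=\gamma_{j,a}c_a$ for fixed numbers $c_a\ge0$.

Take $a\ne a'$ with $c_a,c_{a'}>0$. The variable $\log\gamma_{j,a}$ is uniform on an interval of length $\lambda/H$ and is independent of $\gamma_{j,a'}$. Hence
$$\Pr\big(|\log(\gamma_{j,a}c_a)-\log(\gamma_{j,a'}c_{a'})|\le2\kappa\big)\le4\kappa H/\lambda .$$
There are at most $H^2S^2A^2/2$ choices of $(j,t,s,z,\{a,a'\})$. The probability that any of these events occurs is at most $2\kappa_0H^3S^2A^2=1/20$.

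If none occurs, each positive maximum is attained by one action. Every other action has value at most $e^{-2\kappa}\le1-\kappa$ times that maximum. ∎

## B. Proof of Theorem 3.5

Write $P_j=P^\gamma_{j,t}$ and $Q_j=Q^\gamma_{j,t}$. Let $a^\star_j(s,z)$ maximize $Q_j(s,\cdot,z)$, choosing action 1 when $P_j(s,z)=0$. Let $R_{j,a}$ and $L$ be the quantities obtained from $\widehat R_{j,a}$ and $\widehat L$ by replacing each weighted empirical mean with its ideal functional. By (1), their integrands are functions of $\omega$ and the latent states.

**Uniform concentration.** Each integrand is a $[0,1]$-valued table applied to at most five labels, computed by two decoders. The difference between its weighted empirical and population means is linear in the table. Its largest absolute value is therefore attained at a $\{0,1\}$-valued table.

There are at most $2HA$ experiments, $|\Phi|^2$ decoder pairs and $2^{S^5}$ such tables. Since $W\le B^2$, Hoeffding's inequality and (8) bound all these differences by $\beta$ with probability at least $1-\delta_0$. On this event, Assumption 3.4 gives, for all candidates and tests,
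$$|\widehat L-L|\le2\beta,\qquad|\widehat R_{j,a}-R_{j,a}|\le4\beta.\tag{10}$$

**A feasible candidate.** Define $\theta^\star=(\phi^\star,q^\star)$ by
$$q_j^\star(s,a,z)=\begin{cases}Q_j(s,a,z)/K_{j,t}(s,z),&K_{j,t}(s,z)>0,\\ \mathbb 1\{a=1\},&K_{j,t}(s,z)=0.\end{cases}$$
By (4) and (6), $K_{j,t}/(3B)\le P_j\le K_{j,t}$. Thus $q^\star_j\in[0,1]$. Where $K_{j,t}>0$, its action gap is at least $\kappa P_j/K_{j,t}\ge g$, and elsewhere the gap is 1. So $\theta^\star$ is a candidate.

In both cases, $K_{j,t}q^\star_j=Q_j$ and $K_{j,t}v^\star_j=P_j$ entrywise. The latter identity also holds at $j=t$. Equation (3) now gives $R_{j,a}(\theta^\star;w)=0$ for every test, because a test depends only on $(\omega,s_h,s_j,s_t)$. By (10), $\theta^\star$ is feasible.

The selected candidate $\widehat\theta=(\phi,q)$ therefore satisfies
$$L(\widehat\theta)\le L(\theta^\star)+4\beta,\qquad|R_{j,a}(\widehat\theta;w)|\le8\beta.\tag{11}$$

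**Telescoping along the optimal policies.** Fix $(\omega,s_h,z)$, and let $m=\phi(X_t(z,\omega))$. Suppressing these variables, define
$$\widetilde Q_j(s,a)=K_{j,t}(s,z)\,q_j\big(\phi(X_j(s,\omega)),a,m\big),$$
$$\widetilde V_j(s)=K_{j,t}(s,z)\,v_j\big(\phi(X_j(s,\omega)),m\big),\qquad\widetilde a_j(s)=\alpha_j\big(\phi(X_j(s,\omega)),m\big).$$
Note that $\widetilde V_t(s)=\mathbb 1\{s=z\}$. Write $a_j^\star(s)=a_j^\star(s,z)$, and define the discounted occupancies
$$d_h(s)=\mathbb 1\{s=s_h\},\qquad d_{j+1}(s')=\sum_sd_j(s)\,\gamma_{j,a^\star_j(s)}\,T_j(s'\mid s,a_j^\star(s)).$$
They depend on $(s_h,z)$ but not on $\omega$. They satisfy $d_t(z)=P_h(s_h,z)$ and $d_j(s)\le p_{h,j}(s_h,s)\le K_{h,j}(s_h,s)$. Consequently,
$$w_{j,a}(s_h,s,z)=\frac{d_j(s)\,\mathbb 1\{a_j^\star(s)=a\}}{K_{h,j}(s_h,s)},$$
used with the decoder $\psi=\phi^\star$, is a valid test. Substituting it gives
$$\sum_aR_{j,a}(\widehat\theta;w_{j,a})=\mathbb E_\rho\sum_z\Big[\sum_sd_j(s)\widetilde Q_j(s,a_j^\star(s))-\sum_{s'}d_{j+1}(s')\widetilde V_{j+1}(s')\Big].$$
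Also, $L(\widehat\theta)=\mathbb E_\rho\sum_z\widetilde V_h(s_h)$ and $L(\theta^\star)=\mathbb E_\rho\sum_zd_t(z)$. Summing over $j$ and using (11), we obtain
$$\mathbb E_\rho\sum_{z,j,s}d_j(s)\big[\widetilde V_j(s)-\widetilde Q_j(s,a_j^\star(s))\big]=L(\widehat\theta)-L(\theta^\star)-\sum_{j,a}R_{j,a}(\widehat\theta;w_{j,a})\le12HA\beta.\tag{12}$$
The gap of the candidate and the inequality $K_{j,t}\ge P_j$ imply
$$\widetilde V_j(s)-\widetilde Q_j(s,a_j^\star(s))\ \ge\ g\,P_j(s,z)\,\mathbb 1\{\widetilde a_j(s)\ne a_j^\star(s)\}.\tag{13}$$

**Bounding the deficit.** Let $U_j(s)$ be the discounted probability of reaching $z$ from $s_j=s$ under the latent policy $\widetilde a$. By Definition 3.3, $M(s_h,z;\omega)=U_h(s_h)$. Put $D_j(s)=P_j(s,z)-U_j(s)\ge0$. Then $D_t=0$ and
$$D_j(s)\le P_j(s,z)\,\mathbb 1\{\widetilde a_j(s)\ne a_j^\star(s)\}+\gamma_{j,a_j^\star(s)}\sum_{s'}T_j(s'\mid s,a_j^\star(s))\,D_{j+1}(s').$$
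This is an equality when the two actions agree. When they differ, the first term alone bounds $D_j(s)$. Unrolling gives
$$D_h(s_h)\le\sum_{j,s}d_j(s)\,P_j(s,z)\,\mathbb 1\{\widetilde a_j(s)\ne a^\star_j(s)\}.$$
Sum over $z$, take expectations, and apply (12) and (13). The result is
$$\Delta_\rho\le12HA\beta/g=36HAB\beta/\kappa.\qquad∎$$

## C. Proof of Lemma 4.1

After the roll-in, the experiment is a sequence of segments. Each segment is a link, a uniform action, a fixed action, or multiplication of the weight by 3. Let $M_1,\dots,M_r$ be their actual kernels given $\omega$, and let $M^\circ_1,\dots,M^\circ_r$ be their ideal kernels. For a link, $M_i\le M_i^\circ$ by (5). For every other segment, $M_i=M_i^\circ$.

The ideal measure on $\omega$ and the states at segment boundaries therefore dominates the actual weighted measure. For $0\le f\le1$, the two integrals of $f$ differ by at most the difference of the total masses. With $\mathbf 1$ the all-ones vector, that difference equals
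$$\sum_{i=1}^r\mathbb E_\rho\Big[\big(M_1\cdots M_{i-1}(M_i^\circ-M_i)M^\circ_{i+1}\cdots M_r^\circ\mathbf 1\big)(s_h)\Big].\tag{14}$$

Set $b_i=S,A,1,3$ for the four types of segment, respectively. Then $b_i$ bounds both the weight of segment $i$ and the row sums of $M_i^\circ$. Moreover, $\prod_ib_i\le B^2$.

Only links contribute to (14). Suppose that segment $i$ is a link with preceding roll-in $\rho_i$. The factors to its right contribute at most $\prod_{l>i}b_l$. The factors to its left describe the actual execution of $\rho_i$, with weight at most $\prod_{l<i}b_l$. Since $M_i^\circ-M_i\ge0$, the $i$th term is at most $B^2\Delta_{\rho_i}\le B^2\eta'$. There are at most four links. ∎

## D. Proof of Theorem 4.2

**One run.** Set $\lambda=\epsilon/(8S)$ and $\eta=\epsilon/8$. Draw $\gamma^0$ of scale 1 and $\gamma$ of scale $\lambda$. Call $\textsf{Link}(\varnothing,1,t,\gamma,\lambda\kappa_0,\eta)$ with the empty roll-in. By Lemma 3.2, both sets of discounts have the required separation with probability at least $9/10$.

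The recursion has depth at most $D=\lceil\log_2H\rceil$. Each call has at most $2HA$ experiments, and so makes at most $8HA$ recursive calls. The total number of calls is at most
$$C=(8HA)^{D+1}.$$
Use $\delta_0=1/(10C)$ in (8). Each call collects fresh episodes after its roll-in and probes have been fixed. The concentration events in Appendix B therefore hold in all calls with probability at least $9/10$.

On these events, induct on the window length. The recursive calls return links of deficit at most $\eta'$. By Lemma 4.1, the experiments are $\beta$-accurate; for length 1 they are exact. Theorem 3.5 then shows that the call attains its target deficit. So the top call has deficit at most $\eta$ with probability at least $4/5$.

**Number of episodes.** Let $c=\kappa_0/(144HAB^3)=(SAH)^{-O(1)}$. The target deficit is multiplied by $\lambda c$ at the first level and by $c$ at each later level. Every call therefore has $\beta\ge\eta'\ge\lambda\eta c^{D+1}$. By (8), the number of episodes in one run is at most
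$$2HAC\left\lceil\frac{B^4}{2\lambda^2\eta^2c^{2D+2}}\log\big(40HAC\,|\Phi|^2\,2^{S^5}\big)\right\rceil=(SAH)^{O(\log H)}\epsilon^{-4}\log(2|\Phi|).$$

**Coverage.** Let $(\widehat\phi,\alpha)$ be the returned link, and let $\pi_m$ play $\alpha_j(\widehat\phi(x_j),m)$. Put
$$\mu(z)=\sum_m\Pr{}^{\pi_m}\big(s_t=z,\ \widehat\phi(x_t)=m\big).$$
For each $\omega$, only one label contributes to this sum. Hence, for any returned link,
$$\mu(z)\le\mathbb E\,p_{1,t}(s_1,z)=p_t^\star(z).\tag{15}$$
The discounts are at most 1, so $\mu(z)\ge\mathbb E\,M(s_1,z;\omega)$. By (4), $\mathbb E\,P^\gamma_{1,t}(s_1,z)\ge p^\star_t(z)-\lambda$. A successful run thus satisfies
$$\sum_z\big[p_t^\star(z)-\mu(z)\big]\le S\lambda+\eta=\epsilon/4.$$

**Confidence amplification.** Perform $n=\lceil\log(2/\delta)\rceil$ independent runs. At least one succeeds with probability at least $1-\delta/2$.

The quantity $\sum_z\mu(z)=\sum_m\Pr^{\pi_m}(\widehat\phi(x_t)=m)$ is observable. By Hoeffding's inequality, $O(S^2\epsilon^{-2}\log(4n/\delta))$ further episodes per run estimate all $n$ values within $\epsilon/4$, with probability at least $1-\delta/2$.

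Return the run with the largest estimate. It satisfies $\sum_z[p^\star_t(z)-\mu(z)]\le3\epsilon/4$. Every summand is nonnegative by (15), so each is at most $\epsilon$. ∎

## E. Proof of Theorem 4.3

The learner simulates an environment with two additional absorbing states, $\mathsf{win}$ and $\mathsf{lose}$. Each emits its own special observation. If the simulation is still running after action $a_h$, it stops with probability $\sigma_h=1/(H-h+1)$. On stopping, it moves to $\mathsf{win}$ with probability $r_h$ and to $\mathsf{lose}$ otherwise. If it does not stop, it passes on the real observation $x_{h+1}$.

Let $\bar r_h(s,a)$ be the mean reward. From an original state $s$, the simulated transitions are
$$T'_h(s'\mid s,a)=(1-\sigma_h)T_h(s'\mid s,a),\qquad T'_h(\mathsf{win}\mid s,a)=\sigma_h\bar r_h(s,a),$$
with the remaining mass on $\mathsf{lose}$. They do not depend on $\omega$. Extend every decoder so that it labels the two special observations correctly. The simulation is then an Ex-BMDP with $S+2$ states that satisfies Assumption 2.1. Each simulated episode uses one real episode.

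The stopping step is uniform on $[H]$ and independent of the real trajectory. Hence every policy that acts on observations satisfies
$$\Pr{}^\pi(s_{H+1}=\mathsf{win})=J(\pi)/H.$$
Conditioning on $\omega$ shows that $J^\star$ is the optimal value of the latent MDP. It is attained by a policy that acts through $\phi^\star$. Thus $p^\star_{H+1}(\mathsf{win})=J^\star/H$.

Apply Theorem 4.2 to the simulation with $t=H+1$ and accuracy $\epsilon/H$. For $z=\mathsf{win}$, only the label $m=\mathsf{win}$ contributes. The corresponding policy $\widehat\pi$ therefore satisfies
$$J(\widehat\pi)/H\ \ge\ J^\star/H-\epsilon/H.$$
Replacing $S$ by $S+2$ and $\epsilon$ by $\epsilon/H$ leaves the form of (9) unchanged. ∎
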